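# Patient Customers Who Search Locally Empty Almost Every Station of a Large Bike Sharing Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bike sharing model of Li, Chen, Fan, Xu and Ma, a customer who meets an empty station makes up to $\omega$ walks in search of a bike, and a rider who meets a full station rides on until he can dock. Each step of a search may lead to any of the $N$ stations. We ask what happens when a step leads to a random neighbour in a road network, while demand and trip destinations remain uniform. The answer has three parts.

Firstly, on a ring or a periodic square grid, the steady-state probability $p_0$ that a station is empty tends to one as $\min(N,\omega)\to\infty$. This holds for all fixed rates, capacities and numbers of bikes per station; the stability condition is needed only when $\omega=\infty$.

Secondly, suppose that $\omega=\infty$, the system is stable, and riding is at least as fast as walking. Then, along any sequence of connected vertex-transitive networks, $p_0\to1$ if and only if Kemeny's constant divided by $N$ diverges.

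Finally, under the same assumptions, the grid has $1-p_0=(\log N)^{-1/2+o(1)}$. Its mean walking time is asymptotic to $\sqrt{\log N\log\log N/(\pi\lambda\gamma)}$, where $\lambda$ is the arrival rate per station and $\gamma$ is the walk rate. This expression involves neither the fleet size nor the capacity.

## 1 Introduction

A station of a bike sharing system is called problematic when it is empty or full. Li, Chen, Fan, Xu and Ma [1] studied the probability of this event in a model where neither kind of failure ends the customer's visit. A customer without a bike walks to further stations, at most $\omega$ times, and a rider without a dock keeps riding. Their model has a road between every two stations. A person on foot, however, tries a station nearby. This paper asks whether that difference matters when customers are patient.

The closest earlier work falls into three groups.

**Mean-field models.** Fricker and Gast [2] showed that, in a homogeneous system with $K$ docks per station, a well-chosen fleet makes the proportion of problematic stations equal to $2/(K+1)$. They also considered searching customers. They described search among neighbouring stations as intractable, and reported from simulations that it has little effect on overall performance. Tao and Pender [3] proved a central limit theorem around the mean-field limit.

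**Models with routes or geometry.** Fricker and Tibi [4] obtained a product form and asymptotic independence under a particular rerouting rule for riders. Mohamed [5] recently proved a mean-field limit for stations scattered in a planar city. In both papers a customer who finds no bike leaves, and a rejected rider is routed as if he were starting a new trip.

**Annihilating particles.** Two diffusing species that annihilate each other segregate in low dimensions. The explanation is that the difference of their densities solves a heat equation [6, 7]; rigorous results without input are due to Bramson and Lebowitz [8]. Segregation under steady input is known in physics [9, 10], and [11] computes the stationary two-point function of the difference. We borrow the idea of the difference field. In our setting the fleet is fixed, so the input of bikes depends on the state. Moreover, the two species move at different speeds, they react only through stations of finite capacity, and walkers may give up.

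This paper makes two contributions. The first is to show that local search by patient customers destroys the mean-field picture in one and two dimensions. On a ring or a periodic grid, $p_0\to1$ as the number of stations and the patience grow, in any order (Theorem 1). No fixed capacity or fleet size per station prevents this. The spare bikes end up on the road, with riders who have been turned away from the vanishing fraction of stations that are full.

The second contribution is a quantitative theory for $\omega=\infty$, assuming stability and that riding is at least as fast as walking. On a connected vertex-transitive network, the collapse is governed by $G$, Kemeny's constant divided by $N$. It occurs exactly when $G\to\infty$, and the mean walking time is then of order $\sqrt G$ up to a factor $\sqrt{\log G}$ (Theorem 2). Thus it does not occur on the complete graph of [1], or on grids of dimension three or more. On the planar grid we find the mean walking time to first order, and the exact exponent of $1-p_0$ (Theorem 3). These effects grow slowly with $N$ in the plane, so they do not contradict the simulations in [2].

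Section 2 describes the model, and Section 3 derives a heat equation for the excess of bikes over walkers. Section 4 shows that the noise in this equation cannot be cancelled. Sections 5, 6 and 7 prove the three theorems, and Section 8 lists some open questions.

## 2 Model Description

We keep the assumptions of [1], except for the choice of the next station in a search.

**(1) The stations.** The stations are the $N\ge3$ vertices of a connected vertex-transitive simple graph with vertex set $V$. Each has $K$ docks. There are $NC$ bikes, where $C$ and $K$ are integers with $1\le C<K$.

**(2) The arrivals.** Outside customers arrive at each station as a Poisson process of rate $\lambda>0$. A customer who reaches a nonempty station rents a bike.

**(3) The walks.** A customer who reaches an empty station walks to a uniformly chosen neighbour. A walk takes an exponential time of rate $\gamma>0$. He gives up if he finds no bike at the end of his $\omega$-th walk, where $\omega\in\{1,2,\dots,\infty\}$.

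**(4) The rides.** The first leg of a ride ends at a uniformly chosen station of $V$. If that station is full, the rider goes on to a uniformly chosen neighbour, and he repeats this until he docks and leaves. Each leg takes an exponential time of rate $\mu>0$.

**(5) Independence and stability.** All these random variables are independent. When $\omega=\infty$ we always assume $\lambda<\mu C$.

The *ring* is the cycle $\mathbb Z/N\mathbb Z$, and the *grid* is the torus $(\mathbb Z/n\mathbb Z)^2$ with $N=n^2$. Let $P$ be the transition matrix of simple random walk, and put $L=I-P$. If $\ell_1,\dots,\ell_{N-1}\in(0,2]$ are the nonzero eigenvalues of $L$, define
$$G=\frac1N\sum_{j}\frac1{\ell_j}\ \ge\ \frac13 .$$
The sum is Kemeny's constant [12]. By transitivity $G=L^{-1}(x,x)$ for every $x$, where $L^{-1}$ vanishes on constants.

**Remark 1.** The complete graph gives the search mechanism of [1], and has $G<1$. On the ring $G\sim N/6$, and on the grid $G\sim\pi^{-1}\log N$. On cubic tori of fixed dimension at least three, $G$ is bounded.

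Let $X(x)$ be the number of bikes parked at $x$, and $W(x)$ the number of walkers heading to $x$. Let $R(x)$ be the number of riders heading to $x$ who have already been turned away, and $Z$ the number of riders on a first leg. Together with the walkers' step counts when $\omega<\infty$, these variables form a Markov process.

**Lemma 1.** *The process has a unique stationary distribution. It is invariant under the automorphisms of the graph, and $\sum_xW(x)$ has finite moments of all orders under it.*

**Proof.** The state with $C$ bikes at every station and no customers can be reached from every state. This gives uniqueness, and hence invariance. If $\omega<\infty$, the walkers are dominated by an infinite-server queue with Erlang service times, which gives the rest.

Let $\omega=\infty$. The quantity $S=Z+\sum_xW(x)$ increases by one at rate $N\lambda$ and decreases by one at rate $\mu Z$. Fix $T$, and let $S_0\to\infty$. The expected number of rentals in $[0,T]$ is at most $NC(1+\mu T)$, and unserved walkers move independently. Hence $\min_xW_t(x)\to\infty$ in probability for each $t\in(0,T]$.

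The same bound on rentals now shows that the expected time during which some station is nonempty is $o(1)$. So the expected number of rejections of riders is $o(1)$, and $\mathbb E\int_0^T\sum_xR_t(x)\,dt\le NC/\mu+o(1)$. Therefore
$$\mathbb E[S_T-S_0]\le N(\lambda-\mu C)T+NC+o(1),$$
which is below $-1$ if $T$ was chosen large enough. The increment is dominated in absolute value by a fixed Poisson variable. Thus $e^{\varepsilon S}$ is a geometric Foster–Lyapunov function for small $\varepsilon>0$. ∎

From now on the process is stationary and runs for all real times. We write
$$p_0=\mathbb P(X(x)=0),\qquad p_K=\mathbb P(X(x)=K),\qquad w=\mathbb EW(x).$$
By Little's law, the mean walking time of a customer is $w/\lambda$. The letter $c$ denotes positive constants that depend only on $\lambda,\gamma,\mu,C,K$ and may change from line to line.

## 3 The Balance Equations

In this section we find a combination of the state variables that satisfies a heat equation.

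For functions on $V$, write $\langle\varphi,\psi\rangle=\sum_z\varphi(z)\psi(z)$ and $|\varphi|_2^2=\langle\varphi,\varphi\rangle$. Let $\bar\varphi$ be the average of $\varphi$ over $V$, and $\varphi^\circ=\varphi-\bar\varphi$. Put
$$\Gamma\varphi(z)=\sum_{z'}P(z,z')(\varphi(z')-\varphi(z))^2 .$$
Then $\Gamma\varphi=2\varphi L\varphi-L(\varphi^2)$ and $\sum_z\Gamma\varphi(z)=2\langle\varphi,L\varphi\rangle$. Let $H_t=e^{-\gamma tL}$, with kernel $h_t(x,y)$.

Define
$$B=PX+R,\qquad \eta=B-W,\qquad a=\mu Z/N=\mu(C-\bar B)\in[0,\mu C].$$
First legs end at each station at rate $a$. The rental and docking rates at the stations are
$$u=(\lambda+\gamma W)1_{\{X>0\}},\qquad v=(a+\mu R)1_{\{X<K\}}.$$
Let $\rho(z)$ be $u(z)$ plus the rate at which walkers give up at $z$. The generator $\mathcal A$ satisfies
$$\mathcal AX=v-u,\qquad \mathcal AW=\lambda-\gamma LW-P\rho,\qquad \mathcal AR=a-\mu LR-Pv.\tag{1}$$
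Taking expectations at any station gives
$$\mathbb E\rho=\lambda,\qquad \mathbb Eu=\mathbb Ev=\mathbb Ea\le\lambda,\qquad \mathbb EB\le C,\qquad \mathbb E[W;X>0]\le\lambda/\gamma.\tag{2}$$

For a visit to station $z$, put $J=\delta_{z'}$ if the visitor is turned away and sets off for $z'$, and put $J=P\delta_z$ otherwise. In both cases the conditional mean of $J$ is $P\delta_z$. The jumps of $\eta$ are as follows.

| Visitor at $z$ | Rate | Jump of $\eta$ |
|---|---|---|
| outside customer | $\lambda$ | $-J$ |
| rider on a first leg | $a$ | $J$ |
| walker | $\gamma W(z)$ | $\delta_z-J$, plus $P\delta_z$ if he gives up |
| searching rider | $\mu R(z)$ | $J-\delta_z$ |

Let $U_t(z)$ count the walkers who give up at $z$. Since $\mu R-\gamma W=\gamma\eta+f$, where
$$f=(\mu-\gamma)B-\mu PX,$$
the table gives
$$d\eta_t=(a_t-\lambda-\gamma L\eta_t-Lf_t)\,dt+P\,dU_t+d\mathcal M_t\tag{3}$$
for a vector martingale $\mathcal M$.

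Fix $T>0$ and two stations $x\ne y$. Put $\varphi_t=H_{T-t}(\delta_x-\delta_y)$ for $0\le t\le T$. This function has sum zero and takes values in $[-1,1]$. By (3),
$$M_t=\langle\varphi_t,\eta_t\rangle+\int_0^t\langle L\varphi_s,f_s\rangle\,ds-\int_0^t\langle P\varphi_s,dU_s\rangle$$
is a martingale with jumps bounded by $2$. The table and Jensen's inequality give
$$\frac{d}{dt}\langle M\rangle_t\le(\lambda+\mu C)|\varphi_t|_2^2+\langle\Gamma\varphi_t,\gamma W_t+\mu R_t\rangle.\tag{4}$$
Its terminal value is
$$M_T=(\eta_T+F-D)(x)-(\eta_T+F-D)(y),\tag{5}$$
where
$$F=\int_0^TLH_{T-t}f_t\,dt,\qquad D=\int_0^TPH_{T-t}\,dU_t\ge0.$$

Finally, put $\Theta(x,y)=\int_0^T|P\varphi_t|_2^2\,dt$. We have $I-P^2\le2L$ and $\frac d{dt}|\varphi_t|_2^2=2\gamma\langle\varphi_t,L\varphi_t\rangle$. Hence
$$\int_0^T\langle\varphi_t,L\varphi_t\rangle\,dt\le\frac1\gamma,\qquad \int_0^T\big(|\varphi_t|_2^2-|P\varphi_t|_2^2\big)\,dt\le\frac2\gamma.\tag{6}$$

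## 4 A Martingale Estimate

The outside arrivals alone give $M$ a variance of at least $\lambda\Theta(x,y)$. This does not by itself keep $M_T$ away from zero, because a martingale with adaptive variance can be steered towards a point; see [13]. The next lemma shows that such steering would leave many walkers at $x$ or $y$. It needs no bound on $w$.

**Lemma 2.** *Let $m\ge1$ and $\Lambda=\log(1+\Theta(x,y)/m^2)$. On every network and for every $\omega$,*
$$\mathbb P\big(|M_T|\le m,\ W_T(x)+W_T(y)\le m^2\big)\le c\,\Lambda^{-1/2}.$$

**Proof.** Call the event $\mathcal E$. We may assume that $\Lambda$ is large. Put
$$\tau_t=m^2+\int_t^T|P\varphi_s|_2^2\,ds\ \ge1 .$$
Then $\int_0^T|P\varphi_t|_2^2/\tau_t\,dt=\Lambda$, and $\int_0^T|\varphi_t|_2^2/\tau_t\,dt\le c\Lambda$ by (6).

We use the following fact twice. Let $Y$ be a compensated sum of jumps bounded by $2$, with $Y_0=0$, and let $0<\theta\le1/2$. Since $e^s-1-s\le s^2$ for $|s|\le1$, the process $\exp(-\theta Y-\theta^2\langle Y\rangle)$ is a supermartingale. Therefore
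$$\mathbb E\big(-Y_T-\theta\langle Y\rangle_T\big)^+\le1/\theta.\tag{7}$$

**Step One: The noise made by walkers.** Set
$$I_1=\int_0^T\frac{\gamma\langle\Gamma\varphi_t,W_t\rangle}{\tau_t}\,dt,\qquad I_2=\int_0^T\frac{\lambda|\varphi_t|_2^2+\langle\varphi_t^2+P\varphi_t^2,\rho_t\rangle}{\tau_t}\,dt .$$
By (2), $\mathbb EI_2\le c\Lambda$. Consider $S_t=\langle\varphi_t^2,W_t\rangle/\tau_t$. By (1), the drift of its numerator is
$$\gamma\langle\Gamma\varphi_t,W_t\rangle+\lambda|\varphi_t|_2^2-\langle P\varphi_t^2,\rho_t\rangle .$$
Since $1/\tau_t$ increases, $S_T\ge I_1-I_2+Y_T$, where $Y$ is the martingale part of $S$.

The numerator jumps by $\varphi_t^2(z')$ when a new walker sets off for $z'$. It jumps by $\varphi_t^2(z')-\varphi_t^2(z)$ when a walker continues from $z$ to $z'$, and by $-\varphi_t^2(z)$ when a walker stops at $z$. Hence $\langle Y\rangle_T\le4I_1+I_2$, and
$$\tfrac12I_1\le S_T+\tfrac98I_2+\big(-Y_T-\tfrac18\langle Y\rangle_T\big)^+ .$$
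On $\mathcal E$ we have $S_T\le1$. So (7) gives
$$\mathbb E[I_1;\mathcal E]\le c\Lambda.\tag{8}$$

**Step Two: A convex test function.** Let $\Psi_t=(1+M_t^2/\tau_t)^{1/2}$. The decrease of $\tau$ contributes $|P\varphi_t|_2^2(\Psi_t^2-1)/(2\tau_t\Psi_t)$ to its drift. Every type of jump of $M$, taken with its compensator, contributes a nonnegative amount by convexity.

The outside arrivals give jumps of $M$ bounded by one, with total variance rate at least $\lambda|P\varphi_t|_2^2$. The second derivative of $\Psi$ in $M$ is $1/(\tau\Psi^3)$, and $\Psi$ at most doubles along such a jump. The drift is therefore at least
$$\frac{|P\varphi_t|_2^2}{\tau_t}\left(\frac{\Psi_t^2-1}{2\Psi_t}+\frac{\lambda}{16\Psi_t^3}\right)\ge c_0\frac{|P\varphi_t|_2^2}{\tau_t},$$
with $c_0>0$ depending only on $\lambda$. Thus $\Psi_T\ge c_0\Lambda+Y'_T$, where $Y'$ is the martingale part of $\Psi$.

As a function of $M$, $\Psi$ has Lipschitz constant $\tau^{-1/2}$. So $\langle Y'\rangle_T\le\int_0^T d\langle M\rangle_t/\tau_t$. Now (2), (4), (6) and (8) give $\mathbb E[\langle Y'\rangle_T;\mathcal E]\le c\Lambda$. On $\mathcal E$ we have $\Psi_T\le\sqrt2$, so (7) yields
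$$(c_0\Lambda-\sqrt2)\,\mathbb P(\mathcal E)\le c\theta\Lambda+1/\theta.$$
Take $\theta=\Lambda^{-1/2}$. ∎

## 5 The Probability of Empty Stations

To apply Lemma 2 we must bound the terms $D$ and $F$ in (5). We first show that few customers give up near a station that has a bike. The proof follows a walker backwards in time and uses the idea of Kac's recurrence lemma.

**Lemma 3.** *If $\omega<\infty$, then on every network*
$$\mathbb E[D(x);X_T(x)>0]\le c(1+T)^{3/2}\omega^{-1/2}.$$

**Proof.** Let each customer carry all his random choices from the moment he arrives, including the places and times of his $\omega+1$ potential visits on foot. The marked customers form a Poisson process. A customer gives up exactly when all these visits meet empty stations in the system run without him. In that case he has no effect on $X$.

By the Mecke formula [14, Theorem 4.1], the expected sum over customers who give up can therefore be computed using an extra customer whose path is independent of $X$. To apply the formula, start the stationary system at time $-s$, count the customers who arrive later, and let $s\to\infty$.

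Since $P$ is symmetric, the last visit of the extra customer has intensity $\lambda$ at each station. Read backwards from that visit, his path is again a simple random walk with exponential time steps of rate $\gamma$.

Let $(z_i,t_i)_{i\ge0}$ be such a backward walk, independent of the system, with $(z_0,t_0)=(x,T)$. Put $\iota_i=1\{X_{t_i}(z_i)>0\}$. Let $n$ be the number of $i\ge1$ with $t_i\ge0$, which is Poisson with mean $\gamma T$. The points $(z_k,t_k)$, $k\ge1$, have intensity $\gamma(H_{T-t}P)(x,z)$ at $(z,t)$. Consequently
$$\mathbb E[D(x);X_T(x)>0]=\frac\lambda\gamma\,\mathbb E\sum_{k=1}^n1\{\iota_0=1,\ \iota_k=\dots=\iota_{k+\omega}=0\}.$$

Let $\mathcal B_i=\{\iota_i=1,\ \iota_{i+1}=\dots=\iota_{i+\omega}=0\}$. The sum vanishes outside $\mathcal B=\bigcup_i(\mathcal B_i\cap\{t_i\ge0\})$. By stationarity and transitivity, $\mathbb P(\mathcal B_i\mid z_i,t_i)=\mathbb P(\mathcal B_0)$. The events $\mathcal B_0,\dots,\mathcal B_\omega$ are disjoint, so $\mathbb P(\mathcal B_0)\le1/(\omega+1)$. Hence $\mathbb P(\mathcal B)\le(1+\gamma T)/(\omega+1)$. The Cauchy–Schwarz inequality applied to $\mathbb E[n;\mathcal B]$ finishes the proof. ∎

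For $f$ we have only a first moment, by (2). We therefore use the Calderón–Zygmund theorem in the following form [15, Chapter III, Theorem 2.4]. Consider a locally compact abelian group with an invariant metric $|\cdot|$ and a doubling Haar measure. Let $k$ be bounded and integrable. Suppose that convolution with $k$ has norm at most $A$ on $L^2$, and that
$$\sup_g\int_{|g'|>2|g|}|k(g'-g)-k(g')|\,dg'\le A.\tag{9}$$
Then $\{|k*\phi|>m\}$ has measure at most $c'A\|\phi\|_{L^1}/m$, where $c'$ depends only on the doubling constant.

**Lemma 4.** *On the ring or the grid, if $T\ge1$ is a power of $4$, then $\mathbb P(|F(x)|>m)\le c/m$ for all $m>0$.*

**Proof.** Give $V\times\mathbb R$ the metric $|(z,t)|=|z|+|t|^{1/2}$, where $|z|$ is the graph distance from $0$. The doubling constant is bounded in $N$. Let $k(z,t)=(LH_t)(0,z)1_{\{0<t\le T\}}$. Diagonalising $L$ shows that convolution with $k$ has $L^2$ norm at most $1/\gamma$.

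For every product $\nabla^j$ of $j\le4$ coordinate differences,
$$\sum_z|\nabla^jh_t(0,z)|\Big(1+\frac{|z|}{\sqrt{1+t}}\Big)\le c(1+t)^{-j/2}.\tag{10}$$
For $j=0$ this follows from the variance of the walk. For $j=1$ on $\mathbb Z$ it follows by summation by parts, since the kernel is symmetric, unimodal and at most $c(1+t)^{-1/2}$. It passes to $\mathbb Z^2$ by taking products, and to the ring and grid by periodisation. The semigroup property then gives larger $j$.

Let $k_0$ be the restriction of $k$ to $t\in(0,1]$, and $k_i$ its restriction to $t\in(4^{i-1},4^i]$. The operator $L$ is a combination of second differences, and $\partial_tH_t=-\gamma LH_t$. So (10) gives
$$\int|k_i(g')|\,|g'|\,dg'\le c2^i,\qquad \int|k_i(g'-g)-k_i(g')|\,dg'\le c|g|2^{-i}\quad\text{if }|g|\le2^i .$$
The contribution of $k_i$ to (9) is therefore at most $c\min(2^i/|g|,\,|g|/2^i)$. These bounds have a bounded sum.

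Apply the theorem to $\phi(z,t)=f_t(z)1_{\{0\le t\le2T\}}$. At every point of $V\times[T,2T]$, the variable $k*\phi$ has the law of $F(x)$. Taking expectations gives $NT\,\mathbb P(|F(x)|>m)\le cNT\,\mathbb E|f(x)|/m$. ∎

**Theorem 1.** *On the ring and on the grid, for all parameters allowed in Section 2 and all sufficiently large $\min(N,\omega)$,*
$$1-p_0\le c\,\big(\log\log\min(N,\omega)\big)^{-1/4}.$$

**Proof.** Let $T$ be the largest power of $4$ not exceeding $\min(N,\omega)^{1/3}$, and let $m=(\log T)^{1/4}$. Note that $D=0$ if $\omega=\infty$. By (2) and Lemmas 3 and 4,
$$\mathbb P\big(X_T(x)>0,\ (B_T+W_T+|F|+D)(x)>m/2\big)\le c/m.$$
The same holds at $y$. So (5) and Lemma 2 give
$$\mathbb P(X_T(x)>0,\ X_T(y)>0)\le\frac cm+c\Big(\log\Big(1+\frac{\Theta(x,y)}{m^2}\Big)\Big)^{-1/2}.\tag{11}$$

By (6),
$$\Theta(x,y)\ge2\int_0^Th_{2t}(x,x)\,dt-2\int_0^Th_{2t}(x,y)\,dt-\frac2\gamma .$$
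In dimensions one and two, $h_t(x,x)\ge1/(c(1+t))$, so the first integral is at least $c^{-1}\log T$. The second has average $T/N\le1$ over $y$. Hence $\Theta(x,y)\ge c^{-1}\log T$ for all but a fraction $c/\log T$ of the stations $y$.

Average (11) over $y$. By transitivity and Jensen's inequality,
$$(1-p_0)^2\le\mathbb E\Big(\frac1N\sum_y1_{\{X_T(y)>0\}}\Big)^2\le c(\log\log T)^{-1/2}.\qquad∎$$

**Remark 2.** Counting bikes gives $\mathbb ER(x)\ge C-\lambda/\mu-K(1-p_0)$. So if $\lambda<\mu C$, then in the limit of Theorem 1 at least $C-\lambda/\mu$ bikes per station are with riders who have been turned away. This happens although $p_K\to0$.

## 6 Persistent Walks and Kemeny's Constant

In this section and the next we assume
$$\omega=\infty,\qquad \kappa:=C-\lambda/\mu>0,\qquad\gamma\le\mu.\tag{12}$$
The last condition is also assumed in [1]. Now $\rho=u$, $\mathbb Ea=\lambda$ and $\mathbb EB=\kappa$.

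For random fields put $(g,g')=\mathbb E\langle g,g'\rangle/N$ and $\|g\|^2=(g,g)$. Put also
$$\hat w=\sqrt{1+w},\qquad \widehat G=\sqrt{G\log(2+G)},\qquad\sigma^2=\lambda G/\gamma .$$
Lemma 1 justifies the identity $\mathbb E\mathcal Ag=0$ for the quadratic functions $g$ used below.

### 6.1 Moment bounds

We first show that bikes and walkers are seldom found together.

**Lemma 5.** *Under (12), $(B,LB)\le c$ and $(W,B)\le c\hat w$.*

**Proof.** By (1), stationarity of $|W|_2^2$ and $|R|_2^2$ gives
$$\gamma(W,LW)+(PW,u)\le c\hat w^2,\qquad \mu(R,LR)+(PR,v)\le c.$$
Since $X\le K$, the first claim follows. Since $L^2\le2L$, we also get $\|LW\|\le c\hat w$ and $\|LR\|\le c$.

Let $W'=W1_{\{X>0\}}\le u/\gamma$ and $R'=R1_{\{X<K\}}\le v/\mu$. From $\|W'\|^2=(PW,W')+(LW,W')$ we obtain $\|W'\|\le c\hat w$. In the same way $\|R'\|\le c$. Moreover, by (2),
$$(PW,1_{\{X>0\}})\le\lambda/\gamma+\|LW\|\le c\hat w.\tag{13}$$

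The fields $W$ and $R$ never jump together, so $(R,\mathcal AW)+(W,\mathcal AR)=0$. Using $a-v=a1_{\{X=K\}}-\mu R'$, we find
$$\gamma(PR,W')+\mu(PW,R')\le\lambda C+(\gamma+\mu)|(R,LW)|+\mu C\,(PW,1_{\{X>0\}})\le c\hat w.$$
No station is both empty and full. Hence
$$(W,R)\le(R,W')+(W,R')\le c\hat w+\|LR\|\|W'\|+\|LW\|\|R'\|\le c\hat w.$$
Finally, $(W,PX)\le c\hat w$ by (13). ∎

Next we separate the noise in (3) into two parts. Let $\Xi_t(z)$ be the compensated number of first legs ending at $z$, minus the compensated number of outside arrivals at $z$. By the table in Section 3, $\mathcal M-\Xi$ jumps by $\pm(J-\delta_z)$ at each visit to $z$. Put $\psi^x_t=H_t\delta_x-1/N$. Solving (3) from time $-\infty$ gives, at time $0$,
$$\eta^\circ=\xi+\zeta-\mathcal Tf,\tag{14}$$
where
$$\xi(x)=\int_{-\infty}^0\langle\psi^x_{-t},d\Xi_t\rangle,\qquad \zeta(x)=\int_{-\infty}^0\langle\psi^x_{-t},d(\mathcal M-\Xi)_t\rangle,\qquad \mathcal Tg=\int_0^\infty LH_tg_{-t}\,dt.$$

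On an eigenvector of $L$ with eigenvalue $\ell$, the operator $\mathcal T$ integrates against $\ell e^{-\gamma\ell t}$. The autocorrelation of a real stationary process is even and positive definite. Thus, for every stationary field $g$ with second moments,
$$\|\mathcal Tg\|\le\|g\|/\gamma,\qquad(\mathcal Tg,g)\ge0.\tag{15}$$
The same argument gives $\|F\|\le\|f\|/\gamma$ for every $T$.

**Lemma 6.** *Under (12), $\|\zeta\|\le c\hat w$. Moreover, for every $\delta\in(0,\kappa)$ there is a constant $c_\delta$, independent of the network, such that*
$$(\kappa-\delta)w+\tfrac12\|B\|^2\le(\xi,B)+c_\delta.\tag{16}$$

**Proof.** **Step One: The mean of $\eta$.** The average $\bar\eta$ jumps by $-1/N$ at rate $N\lambda$, and by $1/N$ at rate $Na$. Stationarity of $\bar\eta^2$ gives $\mathbb E[\bar\eta(a-\lambda)]=-\lambda/N$. Substitute $a-\lambda=\mu(\kappa-\bar B)$, $\mathbb E\bar\eta=\kappa-w$, and $\mathbb E[\bar\eta\bar B]=\|B\|^2-(W,B)-(\eta^\circ,B)$. The result is
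$$\kappa w+\|B\|^2=(\eta^\circ,B)+(W,B)+\kappa^2+\frac\lambda{\mu N}.\tag{17}$$

**Step Two: The term $\zeta$.** Let $\Pi$ be the spectral projection of $L$ for the interval $(0,\varepsilon]$, and let $q=\Pi(x,x)\le1$. The mean rate of visits to a station is at most $c\hat w^2$. Hence
$$\|\Pi\zeta\|^2\le c\hat w^2\int_0^\infty\sum_z\Gamma(H_t\Pi\delta_x)(z)\,dt=c\hat w^2q/\gamma .$$
Taking $\varepsilon=2$ proves $\|\zeta\|\le c\hat w$.

For $\varepsilon\le1/2$ we claim that $q\le4\varepsilon^{1/3}$. Assume $q>0$, and let $d$ be the degree of the graph. Since $\Pi\le4P^2$, we have $q\le4/d$. The function $g=\Pi\delta_x$ has sum zero, and it satisfies $g(x)=|g|_2^2=q$ and $\langle g,Lg\rangle\le\varepsilon q$. A shortest path from $x$ to $\{g\le q/2\}$ thus has length at most $4/q$. Cauchy–Schwarz along this path gives $\langle g,Lg\rangle\ge q^3/(16d)$. So $q^2\le16d\varepsilon\le64\varepsilon/q$, as claimed.

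By Lemma 5, $\|(I-\Pi)B^\circ\|^2\le c/\varepsilon$. Therefore
$$(\zeta,B)\le c\hat w\big(\varepsilon^{1/6}\|B\|+\varepsilon^{-1/2}\big).$$

**Step Three: The term $f$.** Since $\gamma\le\mu$, (15) gives
$$-(\mathcal Tf,B)=-(\mu-\gamma)(\mathcal TB,B)+\mu(\mathcal TPX,B)\le c\|B\|.$$
Insert (14), the last two bounds and Lemma 5 into (17). Choosing $\varepsilon$ small in terms of $\delta$ and using Young's inequality gives (16). ∎

It remains to bound $(\xi,B)$. Let $e_1(s)=e^s-1-s$. For $0<\theta\le1$ put
$$\Phi(\theta)=\int_0^\infty\sum_z\big[\lambda e_1(-\theta\psi^x_t(z))+a_{-t}\,e_1(\theta\psi^x_t(z))\big]dt,\qquad Q=\int_0^\infty(\lambda+a_{-t})|\psi^x_t|_2^2\,dt.$$
Neither quantity depends on $x$. We have $Q\le cG$ and $\mathbb EQ=\sigma^2$. The jump rates of $\Xi$ are bounded, so its exponential martingale gives
$$\mathbb E\,e^{\theta\xi(x)-\Phi(\theta)}=1,\qquad \tfrac12e^{-\theta}\theta^2Q\le\Phi(\theta)\le\tfrac12e^{\theta}\theta^2Q.\tag{18}$$

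If $\mathbb Ee^Y=1$, the entropy inequality and Jensen's inequality give
$$\mathbb E[B(x)Y]\le\mathbb E\big[B(x)\log(B(x)/\kappa)\big]\le\kappa\log(\|B\|^2/\kappa^2).$$
Taking $Y=\theta\xi(x)-\Phi(\theta)$, we obtain
$$(\xi,B)\le\frac{\theta e^\theta}2\,\mathbb E[Q\bar B]+\frac\kappa\theta\log\frac{\|B\|^2}{\kappa^2}.\tag{19}$$
With $\theta=1$, (16) and (19) give $\|B\|^2\le cG$. Applying them again with $\theta=\min(1,\widehat G/G)$ yields
$$w+\|B\|^2\le c\widehat G.\tag{20}$$

### 6.2 The dichotomy

**Theorem 2.** *Assume (12).*

*(1) On every connected vertex-transitive network, $w\le c\widehat G$ and $1-p_0\ge1/(c\widehat G)$.*

*(2) Along any sequence of such networks with $G\to\infty$, we have $p_0\to1$ and, eventually, $w\ge\sqrt G/c$.*

*In particular, the statements $p_0\to1$, $w\to\infty$ and $G\to\infty$ are equivalent.*

**Proof.** (1) The bound on $w$ is part of (20). From $\mathbb Ev=\mathbb Ea$ we get
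$$\mu\,\mathbb ER=\mathbb E[a+\mu R;X=K]\le\mu Cp_K+\mu\|B\|\sqrt{p_K}.$$
Since $p_K\le1-p_0$ and $\mathbb EX\le K(1-p_0)$, it follows that
$$\kappa=\mathbb EX+\mathbb ER\le c(1+\|B\|)\sqrt{1-p_0}.$$
Now use (20).

(2) **Step One: Most pairs of stations are far apart.** Let
$$r(x,y)=\langle\delta_x-\delta_y,L^{-1}(\delta_x-\delta_y)\rangle .$$
This is the effective resistance multiplied by the degree $d$, so it is an invariant metric [12]. Its average over $y$ is $2G$.

Neighbours satisfy $r(x,y)\le6$. Indeed, $L^{-1}=(I+P)+P^2L^{-1}$ on functions of sum zero. The first term contributes at most $4$. The contribution of the second is nonnegative, and its average over the $d$ neighbours $y$ is at most $2P^2(x,x)=2/d$. So it is at most $2$ for each neighbour.

Fix $\delta\in(0,1)$, and let $\delta G\ge6$. Follow a path from $x$ to a station at $r$-distance at least $2G$. For each integer $0\le k\le1/(2\delta)$, take the first vertex whose distance from $x$ is at least $4k\delta G$. These vertices are at least $3\delta G$ apart. The closed balls of radius $\delta G$ around them are disjoint and of equal size. Hence $r(x,y)>\delta G$ for all but a fraction $2\delta$ of the stations $y$.

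**Step Two: Applying Lemma 2.** As $T\to\infty$, $\int_0^T|\varphi_t|_2^2\,dt$ tends to $r(x,y)/(2\gamma)$. By (6), for large $G$ we can choose $T$ so that $\Theta(x,y)\ge\delta G/(8\gamma)$ whenever $r(x,y)>\delta G$. By (20), $\|B\|+\|F\|=o(\sqrt G)$ uniformly in $T$.

Take $m=3\delta\sqrt G$. By (5), if $W_T(x)$ and $W_T(y)$ are both at most $\delta\sqrt G$, then $|M_T|\le m$ outside an event of probability $o(1)$. Apply Lemma 2 and average over $y$ as in Theorem 1. This gives
$$\limsup\,\mathbb P\big(W(x)\le\delta\sqrt G\big)^2\le2\delta+c\Big(\log\Big(1+\frac1{72\gamma\delta}\Big)\Big)^{-1/2}.$$
The right side tends to zero with $\delta$, which proves $w\ge\sqrt G/c$. Finally, (2) gives, for every $s>0$,
$$1-p_0\le\mathbb P(W(x)\le s)+\frac\lambda{\gamma s}.\tag{21}$$
Take $s=\delta\sqrt G$, let $G\to\infty$, and then let $\delta\to0$. ∎

## 7 Asymptotic Analysis of the Grid

By (14) and (20), the number of walkers is $\bar W-\xi$ plus a smaller term. This number is nonnegative, so $\bar W$ must exceed $\xi$ at almost every station. On the grid we can find $\bar W$ by counting the stations at which $\xi$ is large. The count uses exponential moments, as for the random energy model [16].

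**Theorem 3.** *Assume (12). On the grid, as $N\to\infty$, the mean walking time and the probability of finding a bike satisfy*
$$\frac w\lambda\sim\sqrt{\frac{\log N\,\log\log N}{\pi\lambda\gamma}},\qquad 1-p_0=(\log N)^{-1/2+o(1)}.$$

**Proof.** Put $w_*=\sigma\sqrt{\log G}$. Since $G\sim\pi^{-1}\log N$, we must show that $w\sim w_*$ and $1-p_0=G^{-1/2+o(1)}$.

The function $q(t)=|\psi_t^x|_2^2=h_{2t}(x,x)-1/N$ is decreasing. The eigenvalues of $L$ are of order $|k|^2/N$, for integer vectors $k$ in a centred box. It follows that
$$q(t)\le\frac c{1+t},\qquad\int_N^\infty q(t)\,dt\le c.\tag{22}$$

**Step One: The upper bound on $w$.** We have $Q-\sigma^2=\int_0^\infty(a_{-t}-\lambda)q(t)\,dt$. The range $t\le G$ contributes at most $c\log G$ in absolute value. On the remaining range, use $(a-\lambda)\,dt=d\bar\eta-d\bar\Xi$. After integration by parts, the term with $d\bar\eta$ has expected absolute value at most $2q(G)\mathbb E|\bar\eta|$, which is bounded by (20). The term with $d\bar\Xi$ has bounded variance. Thus
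$$\mathbb E|Q-\sigma^2|\le c\log G.\tag{23}$$

Since $\bar B\le C$, this gives $\mathbb E[Q\bar B]\sim\kappa\sigma^2$. By (20), $\log\|B\|^2\le(\frac12+o(1))\log G$. Taking $\theta=\sqrt{\log G}/\sigma$ in (19), we get $(\xi,B)\le(1+o(1))\kappa w_*$. So (16), with $\delta$ arbitrarily small, gives $w\le(1+o(1))w_*$.

**Step Two: Exponential moments over the stations.** Fix $\beta>0$ and put $\theta=\beta\sqrt{\log G}/\sigma$. Let $E_x=e^{\theta\xi(x)-\Phi(\theta)}$. Compare $E_xE_y$ with the exponential martingale of $\theta(\xi(x)+\xi(y))$, using
$$e_1(s+s')-e_1(s)-e_1(s')=(e^s-1)(e^{s'}-1).$$
This gives
$$\mathbb E[E_xE_y]\le e^{c\theta^2I(x,y)},\qquad I(x,y):=\int_0^\infty\langle|\psi^x_t|,|\psi^y_t|\rangle\,dt\le c+\int_0^Nh_{2t}(x,y)\,dt,$$
where the last inequality uses (22).

Split the last integral at $Ne^{-j}$, for $j\ge0$. The first part has average $e^{-j}$ over $y$, and the second is at most $cj$ by (22). So $I(x,y)>c(1+j)$ for at most a fraction $e^{-j}$ of the stations $y$. As $\theta\to0$, it follows that $N^{-1}\sum_xE_x$ has mean one and variance $O(\theta^2)$.

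Now use Chebyshev's inequality, (18) and (23). For fixed $\beta,\varepsilon>0$, with probability $1-O(G^{-1/2})$,
$$G^{\beta^2/2-\varepsilon}\le\frac1N\sum_xG^{\beta\xi(x)/w_*}\le G^{\beta^2/2+\varepsilon}.\tag{24}$$

**Step Three: Counting high stations.** Let $\nu(\beta)$ be the fraction of stations with $\xi(x)>\beta w_*$. We claim that, for fixed $\beta,\varepsilon>0$, with probability $1-O(G^{-1/2})$,
$$G^{-\beta^2/2-\varepsilon}\le\nu(\beta)\le G^{-\beta^2/2+\varepsilon}.\tag{25}$$
The upper bound follows from (24) by Markov's inequality.

For the lower bound, apply (24) at $\beta$, $\beta+\delta$ and $\beta+2\delta$, with tolerance $\delta^2/8$. Consider the average at $\beta+\delta$. The stations with $\xi/w_*\le\beta$ contribute at most $G^{(\beta+\delta)^2/2-3\delta^2/8}$ to it, and so do those with $\xi/w_*\ge\beta+2\delta$. Both contributions are negligible. Hence
$$\nu(\beta)\,G^{(\beta+\delta)(\beta+2\delta)}\ge\tfrac12G^{(\beta+\delta)^2/2-\delta^2/8}.$$
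A small $\delta$ gives (25).

**Step Four: The lower bound on $w$.** By (14),
$$W=\bar W-\xi+\Delta,\qquad\Delta=B^\circ-\zeta+\mathcal Tf .$$
Lemma 6, (15) and (20) give $\|\Delta\|^2\le c\widehat G$. So the fraction $b$ of stations with $|\Delta|>\sigma$ satisfies $\mathbb Eb\le G^{-1/2+o(1)}$.

Put $\beta_*=\bar W/w_*\ge0$. Fix a small $\delta$ with $1/\delta$ an integer, and let $N$ be so large that $2\sigma<\delta w_*$. Since $W\ge0$,
$$\nu(\beta_*+\delta)\le b.\tag{26}$$
If $\beta_*\le1-2\delta$, then $b\ge\nu(1-\delta)$. By (25) and Markov's inequality for $b$, this has probability tending to zero. Hence $w\ge(1-o(1))w_*$.

**Step Five: The nonempty stations.** The fraction of stations with $W\le\sigma$ is at most $\nu(\beta_*-\delta)+b$. Work on the event that (25) holds with $\varepsilon=\delta$ at all the points $\delta,2\delta,\dots,1+3\delta$. Its complement has probability $O(G^{-1/2})$.

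If $\beta_*\ge1+\delta$, then $\nu(\beta_*-\delta)\le\nu(1)\le G^{-1/2+\delta}$. Otherwise, let $\beta$ be the largest multiple of $\delta$ not exceeding $\beta_*-\delta$, so that $\beta+3\delta>\beta_*+\delta$. Use (25) and (26), together with the trivial bound $\nu(\beta)\le1$ if $\beta\le0$. We obtain
$$\nu(\beta_*-\delta)\le\nu(\beta)\le G^{c\delta}\nu(\beta+3\delta)\le G^{c\delta}b.$$
Taking expectations gives $\mathbb P(W(x)\le\sigma)\le G^{-1/2+c\delta+o(1)}$. Since $\delta$ is arbitrary, (21) with $s=\sigma$ yields $1-p_0\le G^{-1/2+o(1)}$. The opposite inequality is part (1) of Theorem 2. ∎

## 8 Concluding Remarks

For patient customers, the assumption that every station is one walk away determines the behaviour of the large system. On a ring or a planar grid, local search makes almost every station empty, even with uniform demand and a spare fleet. For customers who never give up, and under (12), Kemeny's constant decides which vertex-transitive networks behave in this way. On the grid, the fleet size and the capacity then drop out of the mean walking time to first order.

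The following questions remain open.

- The rate in Theorem 1 is not sharp when $\omega=\infty$ and $\gamma\le\mu$, by Theorem 3. What is the true rate in $\omega$ when $N\to\infty$ first?
- Does $p_0$ stay away from one in dimension three uniformly over finite $\omega$? Theorem 2 treats only $\omega=\infty$.
- Does the collapse persist if customers walk straight to the nearest available bike? Our proofs use the random-walk form of the search.
- How much repositioning by trucks is needed to prevent the collapse on the grid?

## References

[1] Q.-L. Li, C. Chen, R.-N. Fan, L. Xu and J.-Y. Ma. Queueing analysis of a large-scale bike sharing system through mean-field theory. arXiv:1603.09560, 2016.

[2] C. Fricker and N. Gast. Incentives and redistribution in homogeneous bike-sharing systems with stations of finite capacity. *EURO J. Transp. Logist.* 5 (2016), 261–291.

[3] S. Tao and J. Pender. A stochastic analysis of bike sharing systems. arXiv:1708.08052, 2017.

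[4] C. Fricker and D. Tibi. Equivalence of ensembles for large vehicle-sharing models. *Ann. Appl. Probab.* 27 (2017), 883–916.

[5] H. Mohamed. A mean-field limit for bike-sharing on a Poisson–Voronoi tessellation. arXiv:2612.42917.

[6] A. A. Ovchinnikov and Ya. B. Zeldovich. Role of density fluctuations in bimolecular reaction kinetics. *Chem. Phys.* 28 (1978), 215–218.

[7] D. Toussaint and F. Wilczek. Particle–antiparticle annihilation in diffusive motion. *J. Chem. Phys.* 78 (1983), 2642–2647.

[8] M. Bramson and J. L. Lebowitz. Spatial structure in low dimensions for diffusion limited two-particle reactions. *Ann. Appl. Probab.* 11 (2001), 121–181.

[9] L. W. Anacker and R. Kopelman. Steady-state chemical kinetics on fractals: segregation of reactants. *Phys. Rev. Lett.* 58 (1987), 289–291.

[10] K. Lindenberg, B. J. West and R. Kopelman. Steady-state segregation in diffusion-limited reactions. *Phys. Rev. Lett.* 60 (1988), 1777–1780.

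[11] Quasi-long-range order in a solvable two-species annihilation process with steady particle inflow. arXiv:2612.13045, 2026.

[12] D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, 2002.

[13] O. Gurel-Gurevich, Y. Peres and O. Zeitouni. Localization for controlled random walks and martingales. *Electron. Commun. Probab.* 19 (2014).

[14] G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[15] R. R. Coifman and G. Weiss. *Analyse harmonique non-commutative sur certains espaces homogènes.* Lecture Notes in Mathematics 242, Springer, 1971.

[16] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24 (1981), 2613–2626.
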